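# When Iterated Admissibility Is the Invariant Part of Proper Rationalizability: Outcomes of Generic *n*-Person Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate iterated admissibility and proper rationalizability in finite $n$-person games with correlated beliefs. An *expansion* of a game is obtained by adding finitely many mixed choices as new choices. We give two groups of results. The first concerns arbitrary game forms: for generic utilities over outcomes, every iteratively admissible outcome is properly rationalizable in every expansion. The second concerns game trees with perfect recall and without chance moves. Suppose that information is *traceable*, as it is in multistage games with observed actions. Then, for generic utilities, an outcome is iteratively admissible if and only if it is properly rationalizable in every expansion, and one expansion of quadratic size suffices. No equilibrium assumption is used. Among trees without redundant moves, traceability is also necessary: without it, the equivalence fails on an open set of utilities.

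## 1 Introduction

A cautious player excludes no choice of her opponents, so she has to rank the choices that she regards as mistakes. Lexicographic beliefs (Blume et al. 1991) express such rankings. Two ways of ranking have become standard in epistemic game theory (Perea 2012).

*Proper rationalizability* ranks mistakes by their cost: a choice that the opponent prefers is deemed infinitely more likely. It is the non-equilibrium counterpart of Myerson's (1978) proper equilibrium, and it yields the backward induction outcome in generic games with perfect information (Schuhmacher 1999; Asheim 2001).

*Iterated admissibility* ranks choices by the number of rounds of weak dominance that they survive (Brandenburger et al. 2008). It is a form of forward induction.

Liu (2018) characterized the two concepts by incomplete information in 2-person games, using two different groups of conditions. She described the concepts as compatible, and asked whether iterated admissibility, like proper rationalizability, can be characterized without belief in rationality. Both points depend on how the two concepts are related. We illustrate the problem by two examples.

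**Example 1.1 (Incompatibility).** Consider the following game.

| | $X$ | $Y$ | $V$ |
|---|---|---|---|
| $T$ | 3, 1 | 2, 1 | 1, 0 |
| $M$ | 3, 1 | 2, 2 | 0, 0 |
| $B$ | 0, 2 | 0, 1 | 2, 0 |

Iterated admissibility deletes $M,V$ and then $B,Y$, leaving $(T,X)$. Under proper rationalizability, $V$ is absent from player 1's primary belief, so she prefers $T$ to $M$ and $M$ to $B$. Player 2 then deems $M$ infinitely more likely than $B$, which leaves $(T,Y)$. Hence, in games with ties, the two concepts need not even share a payoff vector.

**Example 1.2 (An outside option).** Player 1 either takes the option $O$ or plays a coordination game.

| | $X$ | $Y$ |
|---|---|---|
| $O$ | 2, 2 | 2, 2 |
| $T$ | 3, 1 | 0, 0 |
| $B$ | 0, 0 | 1, 3 |

Iterated admissibility leaves $(T,X)$. The profile $(O,Y)$ is properly rationalizable, supported by the beliefs $(Y,X)$ and $(O,B,T)$. Now, as in Kohlberg and Mertens (1986), add $M=\frac34O+\frac14T$ as a new choice. Since $M$ strictly dominates $B$, player 2 deems $M$ infinitely more likely than $B$ and chooses $X$. Only $(T,X)$ remains properly rationalizable.

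Call an outcome *invariantly properly rationalizable* if it stays properly rationalizable whichever mixed choices are added. We show that, for generic utilities, every iteratively admissible outcome has this property. We then determine the game trees on which the converse holds generically. Among trees with perfect recall and without chance or redundant moves, they are exactly those with traceable information. This means that a player's information concerns each opponent separately, and says only that he reached a certain information set and took an action from a certain set there.

The idea is the following. Adding a mixture with a small weight on a mistake makes that mistake available at a small fraction of its cost. Expansions can therefore rescale the costs of mistakes by arbitrary finite factors. They cannot reverse a comparison in which one cost is infinitesimal relative to the other, and they cannot compare the mistakes of different players. Traceability ensures that neither limitation matters.

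The closest earlier results concern equilibria. Hillas and Kohlberg (2002) conjectured that invariance and backward induction imply forward induction. Govindan and Wilson (2009) proved this for sequential equilibrium outcomes of generic 2-person games, with forward induction defined relative to the given outcome. Their working paper version also treats proper equilibria; see also Man (2012). The device of adding nearly pure mixtures comes from this literature. Our characterization assumes no equilibrium, allows any number of players, covers all rounds of elimination, and holds in both directions.

Asheim and Perea (2019) gave a sufficient condition under which iterated admissibility does not rule out properly rationalizable choices. Our first theorem gives the opposite inclusion for outcomes. It is a normal form analogue of the results that forward induction refines backward induction in outcomes (Battigalli 1997; Chen and Micali 2013; Catonini 2020). As there, outcomes are the appropriate objects, since the two kinds of reasoning can prescribe different choices even without ties (Reny 1992). We use the order independence of Marx and Swinkels (1997) and the generic equivalence of Shimoji (2004), and prove the versions that we need.

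Section 2 defines the epistemic model and expansions. Section 3 introduces traceable information. Section 4 gives the theorems and their proofs. Section 5 contains concluding remarks, and Section 6 proves the lemmas.

## 2 Epistemic Model and Expansions

A finite *game form* consists of a set $I$ of at least two players, choice sets $C_i$, a set $Z$ of outcomes, and a map $\zeta$ from $C=\prod_iC_i$ onto $Z$. A *game* adds utility functions $u_i:Z\to\mathbb R$. We write $u_i(c)$ for $u_i(\zeta(c))$ and extend $u_i$ to distributions by expectation. Every finite game has this form, with $Z$ the set of its payoff vectors.

**Definition 2.1 (Expansion).** An *expansion* is a family $D=(D_i)_{i\in I}$ of finite sets with $C_i\subseteq D_i\subseteq\Delta(C_i)$. It is regarded as a game with choice sets $D_i$, in which each profile induces the product distribution on $C$.

**Definition 2.2 (Epistemic model).** A *lexicographic model* for $D$ has a finite set $T_i$ of types for each player. Each $t_i\in T_i$ has a finite sequence $(b^1,b^2,\dots)$ of distributions on $\prod_{j\ne i}(D_j\times T_j)$. The elements of this product are called *cells*.

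A type deems a cell *possible* if some $b^\ell$ gives it positive probability. The first such $\ell$ is the *level* of the cell. Each $b^\ell$ induces a distribution $p^\ell$ on $C_{-i}$. The type *prefers* $d$ to $d'$ if the vector $(u_i(d,p^\ell))_\ell$ is lexicographically greater than $(u_i(d',p^\ell))_\ell$.

A type is *cautious* if, whenever it deems $(d_{-i},t_{-i})$ possible, it deems $(d'_{-i},t_{-i})$ possible for every $d'_{-i}$. A cautious type *respects preferences* if, in every possible cell, replacing one choice $d_j$ by a choice that $t_j$ prefers gives a cell of strictly earlier level. For two players these are the usual conditions. For more players, beliefs may be correlated, and preferences are respected with the other opponents' choices and types held fixed.

**Definition 2.3 (Proper rationalizability).** A model is *proper* if all its types are cautious and respect preferences. A choice is *properly rationalizable in $D$* if it is optimal for a type in some proper model for $D$. Let $P_i(D)$ be the set of such choices in $C_i$, and put
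$$P(D)=\prod_iP_i(D),\qquad \mathrm{PR}(D)=\zeta(P(D)).$$

This is equivalent to requiring common full belief in the two conditions, since the types expressing it form a proper model. A mixed choice is optimal if and only if all choices in its support are. Hence $\mathrm{PR}(D)$ is the set of outcomes that have positive probability under some properly rationalizable profile of $D$. A disjoint union of proper models is proper.

We will often use one kind of belief. Suppose that for each $j\ne i$ we are given a weak order on $D_j$ and a top element $d_j^*$. Break ties so that $d_j^*$ comes first, fix an ordering of the opponents, and list the profiles in $D_{-i}$ as words in a dictionary. The *dictionary belief* assigns one level to each profile, in this order. It starts with $d^*_{-i}$. If $j$ is the *leading* opponent, that is, the first in the ordering, then all profiles containing $d_j^*$ precede all others. If the weak orders are the preferences of types $t_j$, attaching $t_{-i}$ to each profile gives a cautious belief that respects preferences.

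**Definition 2.4 (Iterated admissibility).** Let $A^0=C$. Let $A_i^{k+1}$ consist of the choices in $A_i^k$ that are not weakly dominated on $A^k_{-i}$ by a mixture on $A_i^k$. Put $A=\bigcap_kA^k$ and $\mathrm{IA}=\zeta(A)$.

Say that a mixture $\mu$ *covers* $c\in C_i$ on $Y\subseteq C_{-i}$ if $u_i(\mu,y)\ge u_i(c,y)$ for all $y\in Y$. It covers $c$ *nicely* if, in addition, equality at $y$ implies $\zeta(c',y)=\zeta(c,y)$ for all $c'$ in the support of $\mu$.

**Definition 2.5 (Ties and regularity).** A game has *no relevant ties* if $u_i(c,y)=u_i(c',y)$ implies $\zeta(c,y)=\zeta(c',y)$, for all $i$, $c,c'\in C_i$ and $y\in C_{-i}$. It is *regular* if, for all $i$, $c\in C_i$ and nonempty $X\subseteq C_i$, $Y\subseteq C_{-i}$, whenever some mixture on $X$ covers $c$ on $Y$, some mixture on $X$ covers it nicely.

These are versions of the conditions of Marx and Swinkels (1997). Taking singletons shows that a regular game has no relevant ties.

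**Lemma 2.1 (Regularity is generic).** For every game form, the regular utility profiles contain an open dense set of full measure in $(\mathbb R^Z)^I$.

In a product set $X\subseteq C$, call $c\in X_i$ *removable* if a mixture on $X_i\setminus\{c\}$ covers it on $X_{-i}$. A *reduction* of $X$ is a set obtained by deleting removable choices one at a time. A set without removable choices is *irreducible*.

**Lemma 2.2 (Reductions).**

(a) Let $X'\subseteq X$ be nonempty product sets. Suppose that, for every $i$ and $q\in\Delta(X_{-i})$, some maximizer of $u_i(\cdot,q)$ over $X_i$ lies in $X_i'$. Then $X'$ is a reduction of $X$. In particular, each $A^k$ is a reduction of $C$.

(b) Without relevant ties, all irreducible reductions of $C$ have the same set $Z^\circ$ of outcomes.

(c) In a regular game, $Z^\circ=\mathrm{IA}$.

## 3 Game Trees with Traceable Information

A *tree* is a finite extensive form with perfect recall and without chance moves. Its outcomes are its terminal nodes. A choice of player $i$ assigns an action to each of her information sets $h\in H_i$. It *allows* a node if it takes all of $i$'s actions on the path to that node.

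For any information set $h$ and any player $m$, let $C_m(h)$ be the set of choices of $m$ that allow some node of $h$. For $h\in H_i$, let $C_{-i}(h)$ be the set of opponents' profiles that jointly allow some node of $h$. Its projection on $C_m$ is $C_m(h)$. For a product set $X$, write $X_m(h)=X_m\cap C_m(h)$ and $X_{-i}(h)=X_{-i}\cap C_{-i}(h)$.

Let $\prec$ denote precedence on $H_i$. Perfect recall gives the following facts for $h\in H_i$.

- **(F1)** A choice in $C_i(h)$ allows all nodes of $h$. A profile reaches $h$ if and only if it lies in $C_i(h)\times C_{-i}(h)$.
- **(F2)** The predecessors of $h$ form a chain, and $g\prec h$ implies $C_{-i}(h)\subseteq C_{-i}(g)$.
- **(F3)** For $c,c'\in C_i(h)$, let $c[h,c']$ agree with $c'$ at $h$ and its successors, and with $c$ elsewhere. It gives the same outcome as $c'$ against profiles in $C_{-i}(h)$, and the same outcome as $c$ against all other profiles.

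**Definition 3.1 (Traceable information).** A tree is *traceable* if, for every player $j$ and every $h\in H_j$:

**(T1)** $C_{-j}(h)=\prod_{i\ne j}C_i(h)$;

**(T2)** for each $i\ne j$, either $C_i(h)=C_i$, or there are $g\in H_i$ and a set $B$ of actions at $g$ such that
$$C_i(h)=\{c\in C_i(g):c(g)\in B\}.$$

Condition (T1) is the product form of the familiar condition of observed deviators (cf. Fudenberg and Levine 1993), and it is automatic with two players.

Every multistage game with observed actions is traceable. Indeed, take $g$ to be $i$'s last information set before the current stage, and let $B$ consist of the action taken there. A two-stage game is also traceable if each player observes, for each opponent, a block of a partition of his first-stage actions.

**Example 3.1 (Trees that are not traceable).**

(I) Player 1 stops or passes. If she passes, player 2 chooses $a$, which ends the game, or $b$. Player 3 moves after "stop" and after $b$, without knowing which occurred. Here (T1) fails.

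(II) Player 1 chooses *in* or *out* while player 2 chooses $a$ or $b$. After $(\mathit{in},a)$, player 2 stops or continues. Player 1 moves again after $(\mathit{in},b)$ and after $(\mathit{in},a,\text{continue})$, without knowing which occurred. Here (T2) fails.

**Definition 3.2 (Redundant moves).** A tree has *no redundant moves* if every information set has at least two actions, and $g\prec g'$ in $H_i$ implies $C_{-i}(g')\ne C_{-i}(g)$.

The second requirement excludes successive moves between which the player learns nothing. Such moves can be coalesced (Battigalli et al. 2020).

**Definition 3.3 (Conditional dominance).** Let $R^0=C$. A choice $c\in C_i(h)$ *fails the $k$-test* at $h\in H_i$ if $R^k_{-i}(h)\neq\emptyset$ and some mixture on $R_i^k(h)$ is strictly better than $c$ against every profile in $R^k_{-i}(h)$. Let $R_i^{k+1}$ consist of the choices in $R_i^k$ that fail no $k$-test. Fix $N$ with $R^N=R^{N+1}$, and put $R=R^N$.

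Thus $c\in R_i^k$ if and only if $c$ fails no $l$-test with $l<k$. Whether a choice in $C_i(h)$ fails a test at $h$ depends only on its actions at $h$ and its successors. The set $R$ is extensive form rationalizability with correlated beliefs (Pearce 1984; Shimoji and Watson 1998).

**Lemma 3.1 (Weak and conditional dominance).** For a regular game on a tree, $A^k=R^k$ for every $k$.

## 4 Characterizations

### 4.1 Arbitrary game forms: compatibility

**Theorem 4.1 (Compatibility in outcomes).** Consider a finite $n$-person game.

(a) If it has no relevant ties, then some outcome in $\mathrm{IA}$ belongs to $\mathrm{PR}(D)$ for every expansion $D$.

(b) If it is regular, then $\mathrm{IA}\subseteq\mathrm{PR}(D)$ for every expansion $D$.

The theorem includes the original game, $D_i=C_i$. Example 1.1 shows that the assumption on ties cannot be dropped.

### 4.2 Game trees: the characterization and its domain

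The *conditional belief* of a type of $i$ at $h\in H_i$ is $p^\ell(\cdot\mid C_{-i}(h))$, where $\ell$ is the first index with $p^\ell(C_{-i}(h))>0$. It exists for every cautious type.

**Theorem 4.2 (Selection by one expansion).** Consider an $n$-person game on a traceable tree, with arbitrary utilities. There is an expansion $D^*$ with $|D_i^*|\le|C_i|^2$ such that:

(a) in every proper model for $D^*$, the conditional belief of every type of $i$ at every $h\in H_i$ is concentrated on $R^k_{-i}$ whenever $R^k_{-i}(h)\ne\emptyset$;

(b) $P(D^*)\subseteq R$.

Part (a) says that in $D^*$, common full belief in caution and respect of preferences forces the best rationalization principle of Battigalli (1996), applied to the opponents jointly.

**Theorem 4.3 (Characterization of iteratively admissible outcomes).** For every regular $n$-person game on a traceable tree,
$$\mathrm{IA}=\bigcap_D\mathrm{PR}(D)=\mathrm{PR}(D^*),$$
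where the intersection is over all expansions.

**Theorem 4.4 (Traceability is necessary).** Consider a tree that has no redundant moves and is not traceable. There are a terminal node $z$ and a nonempty open set of regular utility profiles at which $z\notin\mathrm{IA}$, although $z\in\mathrm{PR}(D)$ for every expansion $D$.

Hence a tree without redundant moves satisfies $\mathrm{IA}=\bigcap_D\mathrm{PR}(D)$ for almost all utilities if and only if it is traceable.

### 4.3 Proof of Theorem 4.1

We show that $P(D)$ contains a reduction of the original game. To do so we eliminate preference orders, in the spirit of Perea's (2011) algorithm.

Fix $D$. Let $O_i^0$ be the set of all weak orders on $D_i$. Treat the orders in $O_j^k$ as types having those preferences. Let $O_i^{k+1}$ be the set of orders induced by lexicographic beliefs on $\prod_{j\ne i}(D_j\times O_j^k)$ that are cautious and respect preferences. This operation is monotone, so the finite sets $O_i^k$ decrease and stabilize. Let $X_i^k$ be the set of choices in $C_i$ that are top in some order in $O_i^k$. Then $X^0=C$.

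Suppose that $X^k$ is nonempty, and take $q\in\Delta(X^k_{-i})$. For each $c_j\in X_j^k$, select an order $o(c_j)\in O_j^k$ in which $c_j$ is top. Define a belief whose first distribution gives probability $q(c_{-i})$ to the cell $(c_j,o(c_j))_{j\ne i}$. For each profile of orders that occurs there, append a dictionary belief for that profile.

This belief is cautious. No cell of level 1 can be improved, and improving any other cell leads either to level 1 or to an earlier place in the same dictionary. So the belief respects preferences. It has an optimal choice in $C_i$, which belongs to $X_i^{k+1}$ and is a best reply to $q$. By Lemma 2.2(a), $X^{k+1}$ is a reduction of $X^k$.

Once the sets of orders have stabilized, assign to each remaining order a belief that induces it. This gives a proper model, so $X^k\subseteq P(D)$ for large $k$. Continuing to an irreducible reduction, Lemma 2.2(b) gives $Z^\circ\subseteq\mathrm{PR}(D)$. Since $A$ is also a reduction, $\emptyset\ne Z^\circ\subseteq\mathrm{IA}$. This proves (a), and Lemma 2.2(c) gives (b). $\square$

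### 4.4 Proofs of Theorems 4.2 and 4.3

Normalize utilities to lie in $[0,1]$. By finiteness, there is $\gamma\in(0,1]$ such that every failure of a test is witnessed by a mixture that gains at least $\gamma$ against every profile concerned. Let $M\ge1$ bound the number of information sets, and put $K=(1+2/\gamma)^M$.

For $p\in\Delta(C_{-i})$, the *loss* of $d\in\Delta(C_i)$ is
$$L(d)=\max_{c\in C_i}u_i(c,p)-u_i(d,p).$$
It is nonnegative and linear in $d$. Call $p$ *$k$-concentrated* if it has full support and
$$p\big(R^l_{-i}(g)\big)\ge(1-\gamma/4)\,p\big(C_{-i}(g)\big)$$
for all $l<k$ and $g\in H_i$ with $R^l_{-i}(g)\ne\emptyset$.

The next lemma is the main estimate. If an opponent's information set is allowed by a choice surviving $k$ rounds, then it is allowed by such a choice at a bounded multiple of the least possible loss. The bound does not depend on the belief.

**Lemma 4.1 (Surviving choices are cheap).** Let the tree be traceable and let $p\in\Delta(C_{-i})$ be $k$-concentrated.

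(a) Every $c\in C_i$ with $L(c)=0$ belongs to $R_i^k$.

(b) If $h$ is an information set of another player and $R_i^k(h)\ne\emptyset$, then
$$\min_{a\in R_i^k(h)}L(a)\le K\min_{c\in C_i(h)}L(c).$$

**Proof of Theorem 4.2.** For $c\in C_i$, let $\rho(c)$ be the largest $k\le N$ with $c\in R_i^k$. Put $\delta(c)=(2K)^{-1-\rho(c)}$ and
$$D_i^*=\{(1-\delta(c))\,c'+\delta(c)\,c\;:\;c,c'\in C_i\}.$$
Taking $c'=c$ shows that $C_i\subseteq D_i^*$. Since $\delta<1/2$, every $d\in D_i^*$ satisfies
$$d(c)>0\ \Longrightarrow\ d(c)\ge\delta(c).\tag{1}$$

Fix a proper model for $D^*$. We prove (a) by induction on $k\le N$. The case $k=0$ is trivial. Suppose that it holds for all $l<k$.

For a type $t_i$, let $p$ be proportional to $\sum_\ell\varepsilon^\ell p^\ell$. For small $\varepsilon>0$, expected utility under $p$ ranks the finite set $D_i^*$ exactly as $t_i$ does. As $\varepsilon\to0$, the conditionals of $p$ converge to the conditional beliefs of $t_i$. By the induction hypothesis, we can therefore represent the preferences of each type by a $k$-concentrated $p$.

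Now take a type of player $j$ and $h\in H_j$ with $R^k_{-j}(h)\ne\emptyset$. Let $\ell$ be the first index at which its belief gives positive probability to $C_{-j}(h)$, and let $c_{-j}$ be in the support of its conditional belief. There is a cell $(d_{-j},t_{-j})$ in the support of $b^\ell$ with $d_m(c_m)>0$ for all $m\ne j$.

Fix $i\ne j$, and let $L$ be the loss under the representation of $t_i$. We claim that
$$L(d_i)\le L(d')\quad\text{for all }d'\in D_i^*\text{ with }d'(C_i(h))>0.\tag{2}$$
Otherwise, replacing $d_i$ by $d'$ gives a cell of level earlier than $\ell$. By (T1), that cell gives positive probability to $C_{-j}(h)$, contrary to the definition of $\ell$.

Suppose that $c_i\notin R_i^k$. Since $c_i\in C_i(h)$, Lemma 4.1 gives $L(c_i)>0$ and some $a\in R_i^k(h)$ with $L(a)\le KL(c_i)$. As $\rho(a)>\rho(c_i)$, we have $\delta(a)\le\delta(c_i)/(2K)$. Let $o\in C_i$ be optimal for $t_i$, and put $d'=(1-\delta(a))o+\delta(a)a$. By (1),
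$$L(d')=\delta(a)L(a)\le\tfrac12\delta(c_i)L(c_i)<d_i(c_i)L(c_i)\le L(d_i).$$
This contradicts (2). Hence $c_i\in R_i^k$ for every $i\ne j$, which proves (a).

It follows that every type has an $N$-concentrated representation. Lemma 4.1(a) then gives (b). $\square$

**Proof of Theorem 4.3.** By Theorem 4.1(b), Theorem 4.2(b) and Lemma 3.1,
$$\mathrm{IA}\subseteq\bigcap_D\mathrm{PR}(D)\subseteq\mathrm{PR}(D^*)\subseteq\zeta(R)=\mathrm{IA}.\qquad\square$$

### 4.5 Proof of Theorem 4.4

We locate inside the tree a pattern like one of those in Example 3.1, and isolate it by penalties.

A *restriction* specifies a nonempty set of *permitted* actions at every information set. The other actions are *forbidden*. A choice is permitted if all its actions are. Let $Q$ be the set of permitted profiles.

**Lemma 4.2 (Two patterns).** Suppose that a tree has no redundant moves and is not traceable. Then there are players $i\ne j$, information sets $g\in H_i$ and $h\in H_j$, a node $v\in h$, and a restriction with the following properties. It permits two actions $a,b$ at $g$ and two actions $l,r$ at $h$. The path to $v$ takes $b$ at $g$. Player $i$ has exactly two permitted choices, $\alpha$ taking $a$ and $\beta$ taking $b$. Moreover, one of the following holds.

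**(I)** Every other information set has one permitted action. Permitted profiles containing $\beta$ reach $v$, and those containing $\alpha$ avoid $h$. Nevertheless, $\alpha\in C_i(h)$.

**(II)** The tree satisfies (T1). One further information set $f$ has two permitted actions, *in* and *out*, and all remaining information sets have one. The set $f$ belongs to a player $k\ne i$, possibly $k=j$. Every permitted profile reaches both $g$ and $f$. It reaches $v$ if it takes $b$ and *in*, and otherwise avoids $h$. Some $\alpha^+\in C_i(h)$ gives the same outcome as $\alpha$ against every permitted profile of opponents that takes *out*.

Fix such a restriction. Let $n_m(z)$ be the number of forbidden actions of player $m$ on the path to $z$. Below we specify functions $w_m:Z\to\{0,1,2\}$. We consider any regular utility profile with
$$|u_m(z)-w_m(z)+3n_m(z)|<\tfrac14\quad\text{for all }m\text{ and }z.\tag{3}$$
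By Lemma 2.1, these profiles contain a nonempty open set.

For $c\in C_m$, let $\bar c$ be a permitted choice that agrees with $c$ wherever the action of $c$ is permitted.

**Observation 4.1.** Against each $y\in C_{-m}$, either $\bar c$ and $c$ give the same outcome, or $\bar c$ is strictly better.

Indeed, if $c$ takes a forbidden action on the play, then $u_m(c,y)<-3/4$, whereas $u_m(\bar c,y)>-1/4$. Otherwise the two plays coincide.

It follows that $Q$ is a reduction of $C$, and that every type has an optimal permitted choice. Also, if $c$ is optimal for a cautious type, then $\bar c$ is optimal and always gives the same outcome as $c$. Hence every outcome in $\mathrm{PR}(D)$ comes from a profile in $P(D)\cap Q$.

Put $\chi(z)=1$ if the path to $z$ takes $r$ at $v$, or takes $l$ at a node of $h$ other than $v$. Put $\chi(z)=0$ otherwise. Let $z_l,z_r$ be the two permitted outcomes that follow $v$. All values of the functions $w_m$ not specified below are zero. Fix an arbitrary expansion $D$.

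**Pattern (I).** Let $z_0$ be the permitted outcome under $\alpha$. Put
$$w_i(z_r)=2,\qquad w_i(z_0)=1,\qquad w_j=\chi.$$
In $Q$ we can delete the choice taking $l$, and then $\alpha$. By Lemma 2.2, $\mathrm{IA}=\{z_r\}$. We show that $z_0\in\mathrm{PR}(D)$.

Let $c^*$ be the permitted profile taking $a$ and $l$. Let $\mathcal O$ be the finite set of profiles of weak orders on the sets $D_m$ in which each $c_m^*$ is top. Given $o\in\mathcal O$, give each player $m$ a dictionary belief for $o_{-m}$ that starts with $c^*_{-m}$. For $m=j$, let $i$ be the leading opponent. Let $\Phi(o)$ be the profile of induced preferences.

We check that $\Phi(o)\in\mathcal O$. It suffices to compare permitted choices, so only players $i$ and $j$ need attention.

Player $i$ prefers $\alpha$ to $\beta$ at the first level, since she prefers $z_0$ to $z_l$.

The two permitted choices of $j$ tie until the first level that gives positive probability to $C_{-j}(h)$. Since $\alpha\in C_i(h)$ and $i$ is leading, player $i$ plays $\alpha$ at that level. As $\alpha$ does not allow $v$, only other nodes of $h$ are reached. So $j$ prefers $l$.

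The map $\Phi:\mathcal O\to\mathcal O$ has a periodic orbit. Introduce a type $(m,o)$ for every player $m$ and every $o$ on this orbit. Give $(m,\Phi(o))$ the dictionary belief just constructed from $o$, attached to the types $(m',o)$, $m'\ne m$. Each type $(m,o)$ then has preferences $o_m$, so the model is proper. Therefore $c^*\in P(D)$ and $z_0\in\mathrm{PR}(D)$.

**Pattern (II).** There are five distinct permitted outcomes: $z_{a,\mathit{in}}$, $z_{a,\mathit{out}}$, $z_{b,\mathit{out}}$, $z_l$ and $z_r$. The first three avoid $h$.

Let $w_i$ equal 1 at $z_{a,\mathit{out}}$, $z_l$ and $z_r$. Let $\psi$ equal 2 at $z_{a,\mathit{in}}$ and $z_{b,\mathit{out}}$, and 0 elsewhere. If $k\ne j$, put $w_k=\psi$ and $w_j=\chi$. If $k=j$, put $w_j=\psi+\chi$. In both cases, $w_j=\chi$ on plays through $h$.

In $Q$ the choices taking $l$ are removable. After their deletion, $i$ strictly prefers $a$ against *out* and $b$ against *in*, while $k$ strictly prefers *in* against $a$ and *out* against $b$. The remaining set is irreducible, so
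$$\mathrm{IA}=\{z_{a,\mathit{in}},\,z_{a,\mathit{out}},\,z_{b,\mathit{out}},\,z_r\}.$$
We show that $z_l\in\mathrm{PR}(D)$.

By Theorem 4.1, $P(D)$ contains the permitted profile with outcome $z_r$, and a permitted profile $(\alpha,y)$ with outcome $z_{a,\mathit{out}}$. Take a proper model containing, for each $m\ne i$, a type $t_m$ for which $y_m$ is optimal. We add two types to it.

First, add a type $t_i^*$ with a dictionary belief for the types $t_m$, starting with $y$. Against $y$, the choice $\alpha$ is strictly better than $\beta$. By Observation 4.1, $\alpha$ is optimal for $t_i^*$, and both $\alpha$ and $\alpha^+$ are best replies to $y$. A choice $c$ that allows $v$ has $\bar c=\beta$, so it is not a best reply to $y$. Hence
$$t_i^*\text{ prefers }\alpha^+\text{ to every }d\in D_i\text{ whose support contains a choice allowing }v.\tag{4}$$

Second, add a type $t_j^*$ with a dictionary belief for $t_i^*$ and the types $t_m$, $m\ne i,j$. Let this belief start with $\alpha$ and the choices $y_m$. The enlarged model is proper.

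Consider the first cell of $t_j^*$ that gives positive probability to $C_{-j}(h)$. By (T1), it keeps this property when $i$'s choice is replaced by $\alpha^+$. So $t_i^*$ does not prefer $\alpha^+$ to $i$'s choice in that cell. By (4), the cell gives probability zero to reaching $v$. Thus, of the two permitted choices of $j$ that allow $h$ and lead to $z_l$ and $z_r$, the type $t_j^*$ prefers the one taking $l$. If $k=j$, it also prefers *in* to *out*, already at the first level.

Consequently, the permitted choice of $j$ taking $l$, and also *in* if $k=j$, belongs to $P_j(D)$. Substituting it into the profile with outcome $z_r$ gives $z_l\in\mathrm{PR}(D)$. $\square$

## 5 Concluding Remarks

### 5.1 Characterization by incomplete information

Liu (2018, Theorem 4.2) shows that a choice in a finite 2-person game is properly rationalizable if and only if it is optimal for a type of the following kind in a finite lexicographic model with incomplete information. The type has the original utility function, and it expresses common full belief in caution, in $u$-centered belief, and in the condition that a better choice is supported by utilities nearer to $u$. Belief in rationality is not among these conditions.

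Combine this with Theorem 4.3. In a regular 2-person game on a traceable tree, an outcome is iteratively admissible if and only if, in every expansion, it results from optimal choices of such types. This answers the question about iterated admissibility in her Section 5.3, for outcomes and on this domain. Her first group of conditions suffices once invariance is added.

### 5.2 Proper equilibria

Theorem 4.2 has a consequence for equilibria with any number of players. On a traceable tree, every proper equilibrium of $D^*$ induces a distribution supported on $R$, and hence on $A$ if the game is regular.

To see this, take $\varepsilon$-proper equilibria converging to it. By Blume et al. (1991, Proposition 2), every sequence of distributions on a finite set has a subsequence of the form $\sum_\ell r_\ell^n b^\ell$, with fixed distributions $b^\ell$ and positive weights satisfying $r^n_{\ell+1}/r^n_\ell\to0$. Apply this to the distributions on each $D^*_{-i}$.

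We obtain one cautious type for each player, whose preferences eventually agree with those along the subsequence. The inequalities defining $\varepsilon$-properness imply respect of preferences. They also imply that every choice in the support of the limit is optimal. So Theorem 4.2(b) applies.

### 5.3 Scope

For three or more players, one could require respect of preferences only of the marginal belief about each opponent. That requirement is weaker than ours, so Theorem 4.1 remains true under it. Our proof of Theorem 4.2 uses the requirement on cells. Conversely, Theorem 4.2 remains true under any additional requirement on beliefs, such as independence, while our proof of Theorem 4.1 uses correlation. Trees with chance moves are not covered.

## 6 Proofs

**Proof of Lemma 2.1.** For each $i,c,X,Y$, let $U\subseteq\mathbb R^Z$ be the set of $u_i$ for which some mixture on $X$ covers $c$ on $Y$. By the Tarski–Seidenberg theorem, $U$ is semialgebraic, so its boundary is closed and has lower dimension. Remove these finitely many boundaries and the hyperplanes $u_i(z)=u_i(z')$, $z\ne z'$. What remains is open, dense and of full measure.

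Let $u_i$ be in the remaining set and in $U$. Then it is interior to $U$. So for small $\kappa>0$ and $\varphi(x)=x-\kappa x^2$, we have $\varphi\circ u_i\in U$. We may also assume that $\varphi$ is strictly increasing on an interval containing the values of $u_i$.

Let $\mu$ cover $c$ under $\varphi\circ u_i$. For $y\in Y$, Jensen's inequality gives
$$\varphi(u_i(\mu,y))\ge\sum_{c'}\mu(c')\varphi(u_i(c',y))\ge\varphi(u_i(c,y)).$$
Thus $\mu$ covers $c$ under $u_i$. If equality holds at $y$, strict concavity gives $u_i(c',y)=u_i(c,y)$ throughout the support of $\mu$. Since $u_i$ is injective, the outcomes coincide. $\square$

**Proof of Lemma 2.2.** (a) By the minimax theorem, each $c\in X_i\setminus X_i'$ is covered on $X_{-i}$ by a mixture on $X_i'$. These choices can therefore be deleted one at a time.

For the last assertion, take $q\in\Delta(A^k_{-i})$. Among the best replies to $q$ in $A_i^k$, choose one that is best against the uniform distribution on $A^k_{-i}$. It is not weakly dominated, so it lies in $A_i^{k+1}$.

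(b) We prove the assertion for every nonempty product set $X$, by induction on $\sum_i|X_i|$. Consider two different first deletions, of $c$ and of $c'$. By induction, it suffices to show that the two resulting sets have a common reduction, or differ only by an outcome-preserving relabeling.

If $c$ and $c'$ belong to different players, each stays removable after the other is deleted.

Suppose that both belong to $i$, and are covered by $\mu$ and $\nu$ respectively. If $\mu(c')\nu(c)<1$, substitute $\nu$ for $c'$ in $\mu$, remove the resulting weight on $c$, and normalize. This gives a mixture on $X_i\setminus\{c,c'\}$ that covers $c$. The same argument applies to $c'$, so deleting both gives a common reduction.

If $\mu(c')\nu(c)=1$, then $c$ and $c'$ give $i$ the same utility throughout $X_{-i}$. They therefore give the same outcomes, and exchanging them is the required relabeling.

(c) Call two choices in $A_i$ equivalent if they give the same outcomes throughout $A_{-i}$. Keeping one choice from each class gives a reduction $A'$ of $A$ with $\zeta(A')=\mathrm{IA}$.

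Suppose that $c$ is removable in $A'$. By regularity, a mixture on $A_i'\setminus\{c\}$ covers it nicely on $A'_{-i}$, and hence on $A_{-i}$. No choice in the support is equivalent to $c$, so some inequality is strict. Then $c$ is weakly dominated in $A$, a contradiction. Hence $A'$ is irreducible. $\square$

**Proof of Lemma 3.1.** Suppose that $A^k=R^k$. Let $c\in A_i^k$ and $Y=A^k_{-i}$.

Suppose first that $c$ fails the $k$-test at $h$, as witnessed by $\mu$. By (F3), the mixture of the choices $c[h,c']$, with $c'$ drawn from $\mu$, weakly dominates $c$ on $Y$. Since $A^k$ is a reduction of $C$, we can successively replace the deleted choices in this mixture by mixtures covering them. We obtain a mixture on $A_i^k$ that weakly dominates $c$ on $Y$.

Conversely, suppose that a mixture on $A_i^k$ weakly dominates $c$ on $Y$. Let $X$ be the set of choices in $A_i^k$ whose outcome differs from that of $c$ against some $y\in Y$. The mixture gives $X$ positive probability, and its conditional on $X$ covers $c$. By regularity, some $\mu\in\Delta(X)$ covers $c$ nicely.

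Consider the sets $h\in H_i$ that are reached by $(c,y)$ for some $y\in Y$, and at which some member of the support of $\mu$ differs from $c$. There is such a set, by the definition of $X$. Take a $\prec$-minimal one. All members of the support agree with $c$ at its predecessors, so they lie in $R_i^k(h)$. A member that differs from $c$ at $h$ gives a different terminal node against every $y\in R^k_{-i}(h)$. As the cover is nice, $\mu$ is strictly better than $c$ against every such $y$. Thus $c$ fails the $k$-test. $\square$

**Proof of Lemma 4.1.** Write $p(g)=p(C_{-i}(g))$ for $g\in H_i$. For $c\in C_i(g)$, put
$$L_g(c)=\max_{c'\in C_i(g)}\sum_{y\in C_{-i}(g)}p(y)\,[u_i(c',y)-u_i(c,y)].$$
This depends only on the actions of $c$ at $g$ and its successors. By (F3),
$$L_g(c)=L(c)-\min_{c'\in C_i(g)}L(c[g,c'])\le L(c).\tag{5}$$
If $c$ fails an $l$-test at $g$ with $l<k$, then $k$-concentration gives
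$$L_g(c)\ge\big[(1-\gamma/4)\gamma-\gamma/4\big]\,p(g)\ge\tfrac\gamma2\,p(g)>0.\tag{6}$$
Part (a) follows from (5) and (6).

For (b), if $C_i(h)=C_i$, apply (a) to a best reply. Otherwise, let $g_m$ be the information set given by (T2), and let $g_1\prec\dots\prec g_m$ be the chain formed by it and all its predecessors. Membership in $C_i(h)$ depends only on the actions along this chain. All members of $C_i(h)$ take the same actions at $g_1,\dots,g_{m-1}$.

Let $c$ minimize $L$ on $C_i(h)$, put $\lambda=L(c)$, and take $e\in R_i^k(h)$. We will switch from $c$ to $e$ at a point where the probability of continuing along the chain drops sharply.

Put $\pi_s=p(g_s)$ for $s\le m$, and $\pi_{m+1}=0$. This sequence is nonincreasing by (F2). Let $r$ be the largest index in $\{2,\dots,m+1\}$ such that
$$\pi_{r-1}>\tfrac2\gamma(\lambda+\pi_r),\tag{7}$$
and put $r=1$ if there is none. For $r<s\le m+1$, we have $\lambda+\pi_{s-1}\le(1+2/\gamma)(\lambda+\pi_s)$. Hence $\lambda+\pi_r\le K\lambda$.

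Put $a=c[g_r,e]$ if $r\le m$, and $a=c$ if $r=m+1$. In the first case $a$ agrees with $e$ along the whole chain. So in both cases $a\in C_i(h)$. By (F3),
$$L(a)\le\lambda+\pi_r\le K\lambda.$$
It remains to show that $a$ fails no $l$-test with $l<k$. Let $g\in H_i$ be allowed by $a$. There are three cases.

*Case 1: $r\le m$ and $g\succeq g_r$.* Then $e$ also allows $g$, and $a$ agrees with $e$ from $g$ on. Since $e\in R_i^k$, the choice $a$ passes these tests at $g$.

*Case 2: $g=g_s$ with $s<r$.* By (5) and (7),
$$L_g(a)\le\lambda+\pi_r<\tfrac\gamma2\pi_{r-1}\le\tfrac\gamma2p(g).$$
So $a$ passes by (6).

*Case 3: any other $g$.* Then $g$ is not on the chain, and $a$ agrees with $c$ at $g$, at its predecessors and at its successors. Changing $c$ from $g$ on does not affect the chain, so it keeps the choice in $C_i(h)$. The minimality of $c$ and (5) give $L_g(a)=L_g(c)=0$. Again $a$ passes by (6).

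Thus $a\in R_i^k(h)$. $\square$

**Proof of Lemma 4.2.** *Suppose first that (T1) fails at $h\in H_j$.* Then there are a profile $e$ reaching $h$, a player $i\ne j$ and a choice $c\in C_i(h)$ such that $(c,e_{-i})$ avoids $h$. Otherwise, replacing coordinates one at a time would establish (T1).

Let $v$ be the node of $h$ reached by $e$. The play of $(c,e_{-i})$ leaves the path to $v$ at some $g\in H_i$, where $c$ takes $a$ and $e_i$ takes $b\ne a$. Permit $a,b$ at $g$ and any two actions $l,r$ at $h$. At every other information set permit one action:

- that of $e_i$, at the information sets of $i$ following $b$ at $g$;
- that of $c$, at the remaining information sets of $i$;
- that of $e$, at the remaining information sets of the other players.

Then $\alpha$ agrees with $c$ at all information sets that $c$ allows, and $\beta$ allows $v$. This gives (I).

*Suppose now that (T1) holds everywhere, and that (T2) fails for $h\in H_j$ and $i\ne j$.* Fix a profile $e$ reaching $h$. By (T1),
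$$c\in C_i(h)\iff(c,e_{-i})\text{ reaches }h.\tag{8}$$

Consider only the plays consistent with $e_{-i}$. Call a node of $i$ *open* if some of these plays through it meet $h$ and some do not. Two such plays, one meeting $h$ and one avoiding it, separate at an open node. Since $\emptyset\ne C_i(h)\ne C_i$, an open node exists.

Choose an open node $x$ with no open node after it, and let $g'\in H_i$ contain $x$. No node of $h$ lies on the path to $x$. For each action at $x$, the plays taking it either all meet $h$ or all avoid it. Let $B$ be the set of actions of the first kind. Both kinds occur, so we can take $c\in C_i(g')$ with $c(g')\notin B$. By (8), $c\notin C_i(h)$.

Also by (8), a choice in $C_i(g')$ belongs to $C_i(h)$ exactly when its action at $g'$ lies in $B$. Since (T2) fails, there is $c'\in C_i(h)\setminus C_i(g')$. The play of $(c',e_{-i})$ leaves the path to $x$ at some $g\prec g'$, where $c$ takes $a$ and $c'$ takes $b\ne a$. It then reaches a node $v\in h$.

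There are no redundant moves, so $C_{-i}(g')\subsetneq C_{-i}(g)$. By (T1), there are $k\ne i$ and $\hat c_k\in C_k(g)\setminus C_k(g')$. Replace $e_k$ by $\hat c_k$ in $(c,e_{-i})$, and call the resulting play $\omega$. By (T1), $\omega$ reaches $g$ but not $g'$. It therefore leaves the path to $x$ at some $f\in H_k$, and $f\ne h$. Call the action of $e_k$ there *in*, and that of $\hat c_k$ *out*.

Permit $a,b$ at $g$, both *in* and *out* at $f$, and any two actions $l,r$ at $h$. At every other information set permit one action:

- that of $c'$, at the information sets of $i$ following $b$ at $g$;
- that of $c$, at the remaining information sets of $i$;
- that of $\hat c_k$, at the information sets of $k$ following *out* at $f$;
- that of $e$, everywhere else.

We check the permitted plays. The choice $\alpha$ agrees with $c$ wherever $c$ allows, so it never reaches $h$. With $\alpha$ and *in*, the play passes through $x$, and hence through $g$ and $f$. With $\alpha$ and *out*, the play is $\omega$, which also passes through $g$ and $f$. By (F1), the permitted profiles containing $\beta$ reach $g$ as well. With $\beta$ and *in*, the play reaches $v$.

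Obtain $\alpha^+$ from $\alpha$ by changing its action at $g'$ to one in $B$. Then $\alpha^+\in C_i(h)$. Against permitted opponents taking *out*, it gives the play $\omega$, since $\omega$ avoids $g'$.

This play avoids $h$, although $\alpha^+$ and the permitted choices of all players other than $i$ and $k$ belong to the corresponding sets $C_m(h)$. By (T1) and (F1), no permitted choice of $k$ taking *out* belongs to $C_k(h)$. So with $\beta$ and *out* the play avoids $h$. Since changing only the action at $f$ turns this play into one through $v$, both plays reach $f$. This gives (II). $\square$
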